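# Short proofs of the limit law and the selection consistency of Lasso with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the asymptotic theory of Bunea and Gupta for $\ell_1$ penalized weighted least squares with weakly dependent errors. We prove their main limit theorem in full by subtracting two first order conditions. The proof uses no argmin theorem and no convergence of random functions, and it gives an explicit error bound. For model selection we show that clipping the estimation error lowers the criterion. This one inequality replaces both the oracle inequality and the primal–dual witness construction. Their selection theorem and their theorem on estimated covariances are false as printed, so we give counterexamples and prove corrected versions. All the facts about weak dependence that we need are proved here.

## 1 Introduction

Consider the linear model
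$$Y=X\beta+\epsilon,\qquad \mathbb E\epsilon=0,\qquad \operatorname{Cov}(\epsilon)=\sigma^2\Sigma_n,$$
where $X$ is a fixed $n\times M$ matrix, $\sigma>0$ and $\Sigma_n$ is positive definite. For a random design, the assumptions and results are to be read conditionally on $X$. A Lasso estimate $\hat\beta$ is any minimizer of
$$Z_n(b)=\frac1n(Y-Xb)'\Sigma_n^{-1}(Y-Xb)+\lambda_n\|b\|_1,\qquad \lambda_n\ge0. \tag{1}$$
Let $I^*$ and $\hat I$ be the supports of $\beta$ and $\hat\beta$, and let $k^*=|I^*|$. Put
$$C_n=(\rho_{jk})=\frac1nX'\Sigma_n^{-1}X,\qquad W=\frac1nX'\Sigma_n^{-1}\epsilon,\qquad S_n=\sqrt n\,W.$$
Up to a term that does not involve $h$,
$$Z_n(\beta+h)=h'C_nh-2h'W+\lambda_n\|\beta+h\|_1. \tag{2}$$
Bunea and Gupta, see [3], study the limit law of $\sqrt n(\hat\beta-\beta)$ for fixed $M$ and the probability that $\hat I=I^*$ for arbitrary $M$. Our theorems carry the same numbers as theirs.

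For independent errors the limit law is due to Knight and Fu (2000), see [11]. Their proof, which [3] follows, establishes finite dimensional convergence of the rescaled criteria. It then invokes an argmin theorem for convex processes, a short treatment of which is given by Hjort and Pollard (1993), see [10]. In Section 2 we instead insert the observed $S_n$ into the limiting problem, so that the noise cancels when the two first order conditions are subtracted. The inequality we then use is the classical one for monotone operators of Minty (1962), see [13]. Zhou (2014), see [20], and Ewald and Schneider (2020), see [7], used the first order conditions to describe the finite sample law of the Lasso.

The selection proof in [3] adapts that of Bunea (2008), see [2], and passes through a cone condition and an $\ell_1$ oracle inequality. The shortest earlier route we know is the witness argument of Fuchs (2005), Tropp (2006), Zhao and Yu (2006) and Wainwright (2009), see [8], [17], [19], [18]. It solves the problem restricted to $I^*$, bounds that solution, verifies strict dual feasibility, and transfers the conclusion to the other minimizers. Lounici (2008), see [12], treats all minimizers directly, but through a cone condition and a final thresholding step.

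In Section 3 we replace these steps by one comparison of values of (2). The idea is borrowed from the truncation proof of the maximum principle of Stampacchia (1965), see [16]. We have not seen it applied to the Lasso. The coherence threshold $1/2$ that results is classical, see [8], [17]. For other Lasso bounds under weak dependence we refer to Alquier and Doukhan (2011), see [1].

Section 4 concludes, and Appendix A contains a central limit theorem that extends the scope of Section 2.

### 1.1 Weak dependence

Let $\vartheta_r\downarrow0$. The sequence $(\epsilon_i)_{i\ge1}$ is *$s$-weakly dependent* if
$$|\operatorname{Cov}(f(\epsilon_1,\dots,\epsilon_i),\,g(\epsilon_{j},\epsilon_{k}))|\le \operatorname{Lip}(g)\,\vartheta_r \tag{3}$$
whenever $r\ge1$, $k\ge j\ge i+r$, $f$ is measurable with $|f|\le1$, and $g$ is bounded and Lipschitz for the $\ell_1$ norm. It is *$a$-weakly dependent* if this holds for Lipschitz $f$ with the bound $\operatorname{Lip}(f)\operatorname{Lip}(g)\vartheta_r$, see [4], [5]. In either case, $\vartheta_1=0$ implies that the errors are independent.

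## 2 Results on the limiting distribution of the Lasso estimate

In this section $M$ and $\beta$ are fixed, and $\|\cdot\|$ denotes the Euclidean or the operator norm.

### 2.1 The limiting distribution when $\Sigma_n$ is known

For $u\in\mathbb R^M$ write $u'S_n=\sum_{k\le n}\xi_{nk}$, where $\xi_{nk}=a_{nk}\epsilon_k$ and $a_{nk}=n^{-1/2}(\Sigma_n^{-1}Xu)_k$. Set
$$\Lambda_n=\max_k|a_{nk}|,\quad B_n=\max_k\operatorname{ess\,sup}|\xi_{nk}|,\quad \delta_n=\max_k\mathbb E|\xi_{nk}|,\quad \Delta_n=\max_{k\ne l}\mathbb E|\xi_{nk}\xi_{nl}|.$$

**Assumption 2.1** $C_n\to C$, where $C$ is positive definite.

**Assumption 2.2** The errors are $s$-weakly or $a$-weakly dependent.

**Assumption 2.3** For each $u$ in a dense subset of $\mathbb R^M\setminus\{0\}$:

(a) for some $\alpha>0$, all large $n$ and all $k\le n$, $\ \operatorname{Var}(\sum_{l\le k}\xi_{nl})-\operatorname{Var}(\sum_{l<k}\xi_{nl})\ge\alpha/n$;

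(b) $nB_n^2\delta_n\to0$;

(c) $n\sum_{r=1}^n\min(\Lambda_nB_n\vartheta_r,\Delta_n)\to0$, with $\Lambda_n^2$ replacing $\Lambda_nB_n$ in the $a$-weak case.

Assumption 2.3 of [3] imposes the hypotheses of the central limit theorem of [4], which is Theorem A.2 of [3]. Those hypotheses imply (a)–(c). They turn out to force independence, so we also allow an alternative that admits correlated errors.

**Assumption 2.3′** The errors are $s$-weakly dependent, with $\sum_r\sqrt{\vartheta_r}<\infty$ and $\sup_k\mathbb E|\epsilon_k|^3<\infty$. For each $u$, $\sum_ka_{nk}^2=O(1)$ and $\Lambda_n\to0$.

For $s\in\mathbb R^M$ let $T(s)$ be the unique minimizer of the strongly convex function
$$u\mapsto u'Cu-2u's+\lambda_0\Big(\sum_{j\in I^*}u_j\operatorname{sgn}\beta_j+\sum_{j\notin I^*}|u_j|\Big).$$

**Theorem 2.1:** Let $\ell_n:=\sqrt n\lambda_n\to\lambda_0<\infty$. Under Assumptions 2.1, 2.2 and either 2.3 or 2.3′,
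$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}T(S),\qquad S\sim N(0,\sigma^2C).$$

**Note:** $T(S)$ is the variable $\operatorname{argmin}(V)$ of [3]. If $\lambda_0=0$, it equals $C^{-1}S\sim N(0,\sigma^2C^{-1})$.

**Proof:** If $A$ is positive definite, then
$$Ax+y=w\ \text{ and }\ x'y\ge0\quad\Longrightarrow\quad\|x\|\le\|A^{-1}\|\,\|w\|, \tag{4}$$
because $x'Ax\le x'w$. Let $\operatorname{Sgn}(t)=\{\operatorname{sgn}t\}$ for $t\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. This map is monotone: $(z_1-z_2)(t_1-t_2)\ge0$ whenever $z_i\in\operatorname{Sgn}(t_i)$.

The first order condition for $T(s)$ is
$$CT(s)+\tfrac12\lambda_0z=s,\qquad z_j=\operatorname{sgn}\beta_j\ \ (j\in I^*),\qquad z_j\in\operatorname{Sgn}(T_j(s))\ \ (j\notin I^*). \tag{5}$$
Subtracting (5) at two values of $s$ and using (4) shows that $T$ is Lipschitz. Proposition 2.1 below gives $S_n\xrightarrow{d}S$, so $U_n:=T(S_n)\xrightarrow{d}T(S)$.

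By (2), the first order condition for $\hat u=\sqrt n(\hat\beta-\beta)$ is
$$C_n\hat u+\tfrac12\ell_n\hat z=S_n,\qquad \hat z_j\in\operatorname{Sgn}(\sqrt n\beta_j+\hat u_j). \tag{6}$$
Subtracting (5) at $s=S_n$ gives
$$C_n(\hat u-U_n)+\tfrac12\ell_n(\hat z-z)=(C-C_n)U_n+\tfrac12(\lambda_0-\ell_n)z.$$
Since $U_n=O_P(1)$, with probability tending to one $|U_{nj}|<\sqrt n|\beta_j|$ for all $j\in I^*$. On that event $z_j\in\operatorname{Sgn}(\sqrt n\beta_j+U_{nj})$ for every $j$, so $(\hat z-z)'(\hat u-U_n)\ge0$. For large $n$, (4) then yields
$$\|\hat u-U_n\|\le\|C_n^{-1}\|\Big(\|C_n-C\|\,\|U_n\|+\tfrac12\sqrt M\,|\ell_n-\lambda_0|\Big). \tag{7}$$
The right side is $o_P(1)$, and Slutsky's theorem finishes the proof. ∎

**Proposition 2.1:** Under the assumptions of Theorem 2.1, $S_n\xrightarrow{d}N(0,\sigma^2C)$.

**Proof:** The case of Assumption 2.3′ is treated in Appendix A, so suppose that Assumption 2.3 holds. The matrices $\operatorname{Cov}(S_n)=\sigma^2C_n$ are bounded, so the characteristic functions of the $S_n$ are uniformly Lipschitz. It therefore suffices to treat $u'S_n$ for $u$ in the dense set. For such $u$,
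$$\operatorname{Var}(u'S_n)\to\sigma^2u'Cu>0,\qquad \sum_k\mathbb E|\xi_{nk}|^3\le nB_n^2\delta_n\to0. \tag{8}$$
If $\vartheta_1=0$, the errors are independent and Lyapunov's theorem applies.

We now show that $\vartheta_1>0$ is impossible. By (a) with $k=1$, both $\sqrt n\Lambda_n$ and $\sqrt nB_n$ are bounded away from zero. If $\vartheta_1>0$, the term $r=1$ of (c) therefore forces $n\Delta_n\to0$. For fixed $k$, (a) gives $na_{nk}^2\mathbb E\epsilon_k^2\ge\alpha-2kn\Delta_n$, whence $\liminf\sqrt n|a_{nk}|>0$. For $k\ne l$ we have
$$n|a_{nk}a_{nl}|\,\mathbb E|\epsilon_k\epsilon_l|\le n\Delta_n\to0,$$
so $\epsilon_k\epsilon_l=0$ almost surely. Thus at most one $\xi_{nk}$ is nonzero, and $\mathbb E|u'S_n|^3=\sum_k\mathbb E|\xi_{nk}|^3\to0$. This contradicts the variance limit in (8). ∎

### 2.2 The limiting distribution when $\Sigma_n$ is estimated

Replace $\Sigma_n^{-1}$ in (1) by a symmetric random matrix $\hat\Sigma_n^{-1}$, and define $\hat C_n$ and $\hat S_n$ accordingly.

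**Theorem 2.2:** Suppose that the assumptions of Theorem 2.1 hold and that $\hat C_n-C_n$ and $\hat S_n-S_n$ tend to zero in probability. Then the resulting estimate has the same limit law.

**Proof:** We have $\hat S_n\xrightarrow{d}S$ and $\hat C_n\xrightarrow{P}C$. The derivation of (7) is pathwise, so it applies to $(\hat C_n,\hat S_n)$ with probability tending to one. ∎

**Note:** Theorem 2.2 of [3] asks only for entrywise consistency of $\hat\Sigma_n^{-1}$, which is not enough. Take $M=1$, $X=\mathbf 1$, $\beta>0$, $\lambda_0>0$, independent fair signs as errors, $\Sigma_n=I_n$, and $\hat\Sigma_n^{-1}=I_n+\mathbf 1\mathbf 1'/n$. Then $\hat C_n=2$ and $\hat S_n=2S_n$. By (6) the limit is $N(-\lambda_0/4,1)$, whereas $T(S)\sim N(-\lambda_0/2,1)$.

### 2.3 An illustrative example: AR(1) errors

Let $\epsilon_0=0$ and $\epsilon_k=a\epsilon_{k-1}+\eta_k$, where $|a|<1$ and the $\eta_k$ are i.i.d. and centered, with variance $\sigma^2$ and a finite third absolute moment. Suppose that Assumption 2.1 holds and that the entries of $X$ are bounded.

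The variables $\epsilon_j-a^{j-i}\epsilon_i$, $j>i$, are jointly independent of $(\epsilon_1,\dots,\epsilon_i)$, so (3) holds with $\vartheta_r=O(|a|^r)$. Also $\Sigma_n^{-1}=(I_n-aJ)'(I_n-aJ)$, where $J$ is the lower shift matrix. Hence $\Lambda_n=O(n^{-1/2})$ and Assumption 2.3′ holds.

Substituting a consistent estimate $\hat a$ changes $\Sigma_n^{-1}$ by $(a-\hat a)(J+J')+(\hat a^2-a^2)J'J$. Since $\|\Sigma_n\|$ is bounded, Chebyshev's inequality verifies the hypotheses of Theorem 2.2.

## 3 Results on selection consistency of the Lasso estimate

We now let $M$ be arbitrary, and in particular we allow $M>n$.

### 3.1 Selection consistency when $\Sigma_n$ is known

**Assumption 3.1** There are constants $L\ge1$ and $\mu,\nu\ge0$, and a sequence $\kappa(s)\ge0$ satisfying
$$\sum_{s\ge0}(s+1)^k\kappa(s)\le L^{k+1}(k!)^\mu\qquad(k\ge0),$$
with the following property. For each $j$, the variables $\zeta_i=(\Sigma_n^{-1}X)_{ij}\epsilon_i$ have all moments, and for $t_1\le\dots\le t_q$ and $1\le m<q$,
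$$|\operatorname{Cov}(\zeta_{t_1}\cdots\zeta_{t_m},\ \zeta_{t_{m+1}}\cdots\zeta_{t_q})|\le L^q(q!)^\nu\kappa(t_{m+1}-t_m).$$

**Assumption 3.2** For some $\theta>0$, $\rho_{jj}\ge1/\theta$ for all $j\in I^*$.

**Assumption 3.3** $|\beta_j|\ge\theta\lambda_n$ for all $j\in I^*$.

**Assumption 3.4** $|\rho_{jk}|\le d/k^*$ for all $j\in I^*$ and $k\ne j$, where $0\le d\theta<1/2$.

The first three assumptions ask no more than the proof in [3] uses. Assumption 3.1 follows from the hypotheses of their Theorem A.1, which define the $\mu$ and $\nu$ of their statement. Their factor $\psi\le q^2\le3^q$ is absorbed in $L^q$. Assumption 3.2 is the consequence they draw from their eigenvalue bound, tacitly using columns of norm $\sqrt n$. Assumption 3.3 has half their threshold, so it also covers the penalty $2\lambda_n$ that appears in their proofs.

**Theorem 3.1:** Let Assumptions 3.1–3.4 hold and let $0<\delta<1$. Put $\gamma=\mu+\nu$ and $A=2^{\gamma+2}L^2$, and let $p$ be the least even integer with $p\ge\log(M/\delta)$. Suppose that
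$$\lambda_n\ge\frac{6A}{1-2d\theta}\Big(\sqrt{\frac pn}+\frac{p^{\gamma+1}}n\Big). \tag{9}$$
Then, with probability at least $1-\delta$, every minimizer of (1) satisfies $\hat I=I^*$, $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta$ and $\|\hat\beta-\beta\|_\infty<\theta\lambda_n$.

**Proof:** By Proposition 3.2 below and Markov's inequality, each event $\{2|W_j|\ge(1-2d\theta)\lambda_n\}$ has probability at most $3^{-p}\le\delta/M$. Outside the union of these events, Proposition 3.1 applies. ∎

**Remark:** The statement printed in [3] allows any $d<1$ and any
$$\lambda_n\ge\max\{C_1\sqrt{\log M/n},\ B_1(\log M/n)^{\gamma+2}\}. \tag{10}$$
Section 3.2 shows that each of these two allowances makes it false. If $M\ge2$ and $(\log M)^{2\gamma+1}\le n$, however, (10) does imply (9) for a suitable $C_1=C_1(\delta,L,\gamma,d\theta)$. The Doukhan–Neumann inequality quoted in [3], see [6], would give $p^{\gamma+2}/n$ as the second term of (9).

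**Proposition 3.1:** Under Assumptions 3.2–3.4, the conclusions of Theorem 3.1 hold whenever $2\|W\|_\infty<(1-2d\theta)\lambda_n$.

**Proof:** Choose $\tau\in(0,\theta\lambda_n)$ so close to $\theta\lambda_n$ that
$$c:=(2\tau/\theta-\lambda_n)-2(d\tau+\|W\|_\infty)>0.$$
Given $h\in\mathbb R^M$, let $v_j$ be $h_j$ clipped to $[-\tau,\tau]$ if $j\in I^*$, and let $v_j=0$ otherwise. Put $x=h-v$. By (2) and $x'C_nx\ge0$,
$$Z_n(\beta+h)-Z_n(\beta+v)\ge\sum_k\Big[2\rho_{kk}v_kx_k+\lambda_n\big(|\beta_k+h_k|-|\beta_k+v_k|\big)\Big]+2\sum_kx_k\Big(\sum_{j\ne k}\rho_{kj}v_j-W_k\Big).$$
Each square bracket is at least $(2\tau/\theta-\lambda_n)|x_k|$. For $k\in I^*$ this follows from $v_kx_k=\tau|x_k|$ and the triangle inequality. For $k\notin I^*$ the bracket equals $\lambda_n|x_k|$, and $\tau<\theta\lambda_n$.

By Assumption 3.4, the last parenthesis is at most $d\tau+\|W\|_\infty$ in absolute value. Hence
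$$Z_n(\beta+h)-Z_n(\beta+v)\ge c\,\|x\|_1. \tag{11}$$
At any minimizer we must therefore have $x=0$. That is, $\hat\beta_j=0$ off $I^*$, and $|\hat\beta_j-\beta_j|\le\tau<\theta\lambda_n\le|\beta_j|$ on $I^*$. ∎

**Proposition 3.2:** Under Assumption 3.1, for every even $p\ge2$,
$$\mathbb E\Big(\sum_{i=1}^n\zeta_i\Big)^p\le A^p\big(\sqrt{np}+p^{\gamma+1}\big)^p.$$

**Proof:** We cut products at their largest gap, as Doukhan and Louhichi do in [5], and keep track of the order of the pieces. For a nondecreasing tuple $t=(t_1,\dots,t_q)$ let $m(t)=|\mathbb E\zeta_{t_1}\cdots\zeta_{t_q}|$. For $q\ge2$ let $H(t)=L^q(q!)^\nu\kappa(s)$, where $s$ is the largest gap between consecutive entries.

Cutting $t$ at such a gap into $t^-$ and $t^+$ gives $m(t)\le H(t)+m(t^-)m(t^+)$. Also $m$ vanishes on tuples of length one. By induction,
$$m(t)\le\sum H(t^{(1)})\cdots H(t^{(b)}), \tag{12}$$
where the sum is over all divisions of $t$ into consecutive blocks of length at least two.

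At most $(q-1)(s+1)^{q-2}$ blocks of length $q$ have a given first entry and largest gap $s$. For $2\le q\le p$ we have $q!\le2p^{q-2}$. So the sum of $H$ over the blocks of length $q$ with a given first entry is at most
$$L^q(q!)^\nu(q-1)\sum_s(s+1)^{q-2}\kappa(s)\le(2L^2)^q(q!)^\gamma\le(A/2)^q\,p^{\gamma(q-2)}.$$

Now sum (12) over all nondecreasing $p$-tuples. There are fewer than $2^p$ possible lists of block lengths, and each has $b\le p/2$ terms. The first entries of the $b$ blocks are nondecreasing, so they can be chosen in at most $\binom{n+b-1}{b}\le(n+p)^b/b!$ ways. Since $p!/b!\le p^{p-b}$,
$$\mathbb E\Big(\sum_i\zeta_i\Big)^p\le p!\sum_tm(t)\le A^p\max_{b\le p/2}\ \{p(n+p)\}^{b}\,(p^{\gamma+1})^{p-2b}.$$
Both $\sqrt{p(n+p)}$ and $p^{\gamma+1}$ are at most $\sqrt{np}+p^{\gamma+1}$, which proves the claim. ∎

### 3.2 Illustrative examples: the need for both corrections

In both examples $\Sigma_n=I_n$ and $\sigma=\theta=1$. The errors and the design are bounded, and all columns have norm $\sqrt n$. We use (6) in the form $C_nh=W-\lambda_n\hat z/2$, where $h=\hat\beta-\beta$.

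#### 3.2.1 The constant 1/2 cannot be increased

Fix $d\in(1/2,1)$ and take $k$ so large that $a:=1-d(k-1)/k<d$. Let $M=k+1$ and $\beta=(1,\dots,1,0)'$. Let $C$ have unit diagonal, entries $-d/k$ between distinct indices of $I^*$, and entries $d/k$ between $I^*$ and the last index. This matrix is positive definite because $a>d^2/k$.

Stack copies of $\sqrt M\,C^{1/2}$ to form $X$, so that $C_n=C$. Let the errors be independent fair signs, and let $\lambda_n=n^{-1/4}$, which satisfies (9) and (10) for large $n$.

Then $W=o_P(\lambda_n)$ and $h=o_P(1)$, so $\hat z_j=1$ on $I^*$ with probability tending to one. If also $h_M=0$, averaging the first $k$ equations gives
$$\frac ak\sum_{j\le k}h_j=-\frac{\lambda_n}2+o_P(\lambda_n).$$
The last equation then gives $\hat z_M=d/a+o_P(1)$. Since $d/a>1\ge|\hat z_M|$, we conclude that $\mathbb P(\hat I=I^*)\to0$.

#### 3.2.2 The bound (10) is not sufficient

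For $N=2,4,8,\dots$, list the values of a uniformly random polynomial of degree less than $\lceil\sqrt N\rceil$ over the field with $N$ elements. Convert them to signs by a fixed map that sends half the field to $1$ and half to $-1$. This gives a block of $N$ signs with at most $N^{\lceil\sqrt N\rceil}$ possible outcomes. By interpolation, any $\lceil\sqrt N\rceil$ of these signs are independent and fair.

Let $(\chi^N_i)_{i\ge1}$ be a concatenation of independent such blocks, taken independently for different $N$. Put
$$\epsilon_i=c\sum_NN^{-1/8}\chi_i^N,$$
with $c>0$ chosen to give variance one. These errors are bounded and uncorrelated.

Indices at distance at least $N$ lie in different blocks of $\chi^N$, so (3) holds with $\vartheta_r=O(r^{-1/8})$. Two groups of errors separated by a gap $s$ are independent if together they contain at most $\sqrt s$ indices. Hence Assumption 3.1 holds for bounded designs, with $\kappa(s)=2^{-\sqrt s}$, $\mu=2$ and $\nu=0$.

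Take $n=2N$ and $\beta=(1,0,\dots,0)'$. Let the first column of $X$ be $\sqrt2(\mathbf 1_N,\mathbf 0_N)$, and add a column $\sqrt2(\mathbf 0_N,y)$ for each possible outcome $y$ of a block. Then $\rho_{1j}=0$ for $j\ne1$, and $\log M=O(\sqrt n\log n)$. So $\lambda_n=n^{-1/6}$ eventually satisfies (10), whatever the constants.

The column that matches the realized second block of $\chi^N$ has
$$W_j=cN^{-1/8}/\sqrt2+O_P(n^{-1/2}).$$
But $\hat I=\{1\}$ requires $|W_j|\le\lambda_n/2$ for all $j\ne1$. Again $\mathbb P(\hat I=I^*)\to0$.

## 4 Conclusion

Each of the two properties of the Lasso studied here rests on one deterministic inequality. Inequality (7) transfers any limit law of $S_n$, Gaussian or not, to the estimate. With Lyapunov's theorem it proves the limit theorem of [3] under the assumptions stated there. Inequality (11) excludes false inclusions and false omissions at once, for every minimizer, without optimality conditions or matrix inverses. We do not treat the boundary case $d\theta=1/2$, and we do not claim that the exponent $\gamma+1$ in (9) is optimal.

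## Appendix A

### Proof of Proposition 2.1 under Assumption 2.3′

This case is not needed for the theorem as stated in [3]. Central limit theorems of this kind are known, see [9] and [14]. We use Rio's form of the Lindeberg method, see [15].

Fix $u$, and write
$$a_k=a_{nk},\qquad R_k=\sum_{l\le k}a_l\epsilon_l,\qquad e_k=\exp(iR_k),\qquad \varphi_k=\mathbb Ee_k,\qquad s_k=\operatorname{Var}R_k.$$
Let $\mathcal F_l=\sigma(\epsilon_1,\dots,\epsilon_l)$. For $l\le0$, $R_l=0$ and $\mathcal F_l$ is trivial. The letter $K$ denotes constants that do not depend on $n$ or on any index. Since $s_n\to\sigma^2u'Cu$, it suffices to show that $e^{s_n/2}\varphi_n\to1$.

In (3), take $f$ to be the sign of the conditional expectation of $g-\mathbb Eg$. First let $g$ be one coordinate clipped at a level $t\to\infty$. This gives $\mathbb E|\mathbb E(\epsilon_k|\mathcal F_l)|\le\vartheta_{k-l}$. The Cauchy–Schwarz and Hölder inequalities then give
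$$\mathbb E|\epsilon_l\,\mathbb E(\epsilon_k|\mathcal F_l)|\le K\sqrt{\vartheta_{k-l}}\qquad(l<k). \tag{13}$$
Next let $g$ be the product of the two coordinates, each clipped at $t$. For $l\le k$ and $m\ge1$ this gives
$$\mathbb E|\mathbb E(\epsilon_l\epsilon_k|\mathcal F_{l-m})-\mathbb E\epsilon_l\epsilon_k|\le\inf_{t>0}(t\vartheta_m+K/t)\le K\sqrt{\vartheta_m}.$$

Choose $m=m_n\to\infty$ with $m\Lambda_n\to0$, and put $r=k-l$. Replacing $e_{l-1}$ by $e_{l-m}$, using the last display, and then replacing $\varphi_{l-m}$ by $\varphi_{k-1}$, we obtain
$$|\mathbb E(e_{l-1}\epsilon_l\epsilon_k)-\varphi_{k-1}\mathbb E\epsilon_l\epsilon_k|\le Kb_n(r),\qquad b_n(r):=(m+r)\Lambda_n+\sqrt{\vartheta_m}. \tag{14}$$
Let $\omega_n(0)=b_n(0)$, and $\omega_n(r)=\min\{b_n(r),\sqrt{\vartheta_r}\}$ for $r\ge1$. By dominated convergence, $\sum_r\omega_n(r)\to0$. For $l<k$,
$$|\mathbb E[(e_l-e_{l-1})\epsilon_k]-ia_l\varphi_{k-1}\mathbb E\epsilon_l\epsilon_k|\le K|a_l|\,\omega_n(r). \tag{15}$$
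Here the bound with $\sqrt{\vartheta_r}$ follows by applying (13) to each term. The bound with $b_n(r)$ follows from Taylor's formula and (14).

Since $e_0=1$ and $\mathbb E\epsilon_k=0$, Taylor's formula also gives
$$\varphi_k-\varphi_{k-1}=ia_k\sum_{l<k}\mathbb E[(e_l-e_{l-1})\epsilon_k]-\tfrac12a_k^2\,\mathbb E(e_{k-1}\epsilon_k^2)+O(\Lambda_na_k^2).$$
Put $v_k=s_k-s_{k-1}=a_k^2\mathbb E\epsilon_k^2+2\sum_{l<k}a_ka_l\mathbb E\epsilon_l\epsilon_k$. By (14), (15) and $\sum_k|a_ka_{k-r}|\le\sum_ka_k^2\le K$,
$$\sum_k|\varphi_k-(1-v_k/2)\varphi_{k-1}|\le K\sum_r\omega_n(r)\to0.$$
By (13), $\sum_k|v_k|\le K$ and $\max_k|v_k|\le K\Lambda_n^2$. We may therefore replace $1-v_k/2$ by $e^{-v_k/2}$. Multiplying the $k$th difference by the bounded factor $e^{s_k/2}$ and telescoping gives $e^{s_n/2}\varphi_n\to1$. ∎

## References

[1] Alquier, P. and Doukhan, P. (2011). Sparsity considerations for dependent variables. *Electron. J. Stat.* 5, 750–774.

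[2] Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* 2, 1153–1194.

[3] Bunea, F. and Gupta, S. A study of the asymptotic properties of Lasso for correlated data. Manuscript, Florida State University.

[4] Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statist. Probab. Lett.* 47, 61–68.

[5] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84, 313–342.

[6] Doukhan, P. and Neumann, M. H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117, 878–903.

[7] Ewald, K. and Schneider, U. (2020). On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. *Electron. J. Stat.* 14; arXiv:1708.09608.

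[8] Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Inform. Theory* 51, 3601–3608.

[9] Guillotin-Plantard, N. and Prieur, C. (2007). Central limit theorem for sampled sums of dependent random variables. arXiv:0712.3696.

[10] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

[11] Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* 28, 1356–1378.

[12] Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* 2, 90–102.

[13] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.

[14] Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Stat.* 17, 120–134.

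[15] Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Stat.* 1, 35–61.

[16] Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15, 189–257.

[17] Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory* 52, 1030–1051.

[18] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

[19] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

[20] Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109; arXiv:1401.4425.
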